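# Five-Point Bound Smoothing Is NP-Hard for Inverse Kinematics of Spatial Tree-Like Robots

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distance-geometric inverse kinematics solvers can be initialized by bound smoothing, which narrows the unknown distances on a robot by inspecting three points at a time. Inspecting $k$ points at a time gives tighter bounds, and for fixed $k$ each pass still visits only polynomially many subsets. In this paper, we determine the orders $k$ for which the limit of this process can be matched efficiently. We prove that in three dimensions it is NP-hard to return valid bounds as tight as the five-point limit, even with a constant additive error. This holds for feasible, obstacle-free problems on tree-like robots with spherical joints, symmetric joint limits and many end-effectors. The links have bounded length, but their lengths need polynomially many bits. For unrestricted graphs, we extend the hardness to $k\ge K+2$ in every dimension $K\ge2$. Finally, for $k\le K+1$ we compute the limit in polynomial time, up to an arbitrarily small perturbation of the input and output.

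## I. Introduction

The inverse kinematics (IK) problem asks for a configuration of a robot that places its end-effectors at given goals. Marić et al. [1] express it as the completion of a partial distance matrix, which they find by local optimization. One of their contributions is to start the search from distances sampled within bounds obtained by *bound smoothing*. Their smoothing step uses only the triangle inequality and runs in cubic time.

The natural way to improve this step is to examine larger sets of points. Order-$k$ smoothing discards an extreme value of a distance whenever some $k$ points cannot attain it, and repeats. Although each update is local, the number of passes can be large, and it is not clear whether another algorithm could reach the same bounds quickly.

In this paper, we locate the order at which this becomes intractable. Our main contributions are as follows:

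1. we prove that matching the five-point limit is NP-hard for spatial tree-like robots with spherical joints and symmetric joint limits, even when the goals are reachable and an additive error of $1$ in the squared distances is allowed;
2. we prove that, for unrestricted graphs in $\mathbb R^K$ with $K\ge2$, every order $k\ge K+2$ is NP-hard; and
3. we show that every order $k\le K+1$ can be matched in time polynomial in the input size and $\log(1/\varepsilon)$, where $\varepsilon$ is a tolerance on the input and output.

Thus, unless P = NP, the smoothing step for these spatial robots can be raised from order three to order four and no further. Both reductions use numbers with polynomially many bits, so the hardness is of the weak kind.

Section II reviews earlier work. Section III defines the smoothing problem and the arithmetic problem that we reduce from. Section IV constructs the robots and proves both lower bounds. Section V gives the matching algorithm, and Section VI discusses limitations.

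## II. Related Work

### A. Bound Smoothing

Bound smoothing originates in molecular conformation [2]. The three-point limits reduce to shortest paths [3]. Easthope and Havel [4] studied an iterative procedure for the four-point, or *tetrangle*, limits. In robotics, distance intervals have been narrowed within branch-and-prune solvers [5] and under orientation constraints [6]. Semidefinite relaxations offer another way to process distance-geometric IK models [7]. We are not aware of an earlier complexity classification of smoothing by order.

Exact distance bounds are NP-hard to compute because the distance geometry problem is NP-hard [8]. This says nothing about a local rule, which may simply fail on hard instances. Our lower bounds need hard instances that the rule *solves* in the limit.

### B. Fixed Points of Bound Propagation

For continuous linear constraints, the limit of interval propagation is the solution of a linear program [9], [10]. Section V adapts that idea to distance matrices and adds a rounding step. The closest lower bound is due to Bordeaux et al. [10], who prove NP-completeness for integer variables. Related hardness results concern monotone systems with minima and maxima [11] and least fixed points of monotone functions [12].

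Those reductions choose their constraints freely. Ours must use Euclidean distances along a kinematic tree, and each inference must be visible on five points. We borrow the sweep of one parameter through all candidates from [12], and the Chinese remainder encoding from [13]. Making a computation monotone by adding a common drift to two complementary signals is analogous to Berkowitz's treatment of slice functions [14].

## III. Background

### A. Distance Bounds and Robots

A *box* $B$ on a vertex set $V$ assigns a closed bounded interval $B_{uv}$ to each pair of vertices. A *placement* of $S\subseteq V$ in $B$ is a map $p:S\to\mathbb R^K$ with $\|p(u)-p(v)\|^2\in B_{uv}$ for all distinct $u,v\in S$. Note that boxes bound *squared* distances. A placement of $V$ is a *realization*. We write $B[\varepsilon]$ for the box obtained by widening every interval by $\varepsilon$ at both ends. We use the same symbol for a vertex and its position.

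We use the spherical-joint model of [1]. A robot is a rooted tree with one vertex per joint, and each leaf is an end-effector with a position goal. Its box prescribes the link lengths and all distances among the base and goal vertices, whose positions are known. A symmetric joint limit is a lower bound on the distance between the two neighbours of the joint. Every other pair receives the interval $[0,\Delta^2]$, where $\Delta\ge1$ bounds the diameter of all configurations. Every IK solution gives a realization of this box.

### B. Bound Smoothing

**Definition 1 (Consistency).** A nonempty box $C$ is *$k$-consistent* if the following holds for every $S\subseteq V$ with $|S|\le k$ and every pair $u,v\in S$. Each endpoint of $C_{uv}$ equals $\|p(u)-p(v)\|^2$ for some placement $p$ of $S$ in $C$. We call $p$ a *witness* for that endpoint.

Let $\Lambda_k(B)$ be the smallest box containing every $k$-consistent box inside $B$. It is empty if there is no such box, and otherwise it is $k$-consistent by compactness.

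Order-$k$ smoothing cycles through the sets $S$ and shrinks each interval to the hull of the values attained by placements of $S$. No step cuts into a $k$-consistent box, and a nonempty limit is $k$-consistent by compactness. Hence the process converges to $\Lambda_k(B)$. This box contains the squared distances of every realization, and $\Lambda_{k+1}(B)\subseteq\Lambda_k(B)$.

**Problem 1 (Order-$k$ Smoothing).** Fix $K$ and $k$. Given a rational box $B$ and a rational $\varepsilon>0$, both in binary, return a box $B'$ that contains the squared distances of every realization of $B$ and satisfies
$$B'\subseteq\Lambda_k(B[\varepsilon])[\varepsilon].\tag{1}$$

An algorithm for Problem 1 may use any method, and may return bounds tighter than the limit.

### C. Folding Tests

A *test* consists of nonnegative rationals $c_0,\dots,c_{L-1}$ and $w$. For $t\ge0$, set
$$z_0(t)=t,\qquad z_{j+1}(t)=|z_j(t)-c_j|.$$
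We say that $t$ *passes* if $z_L(t)\le w$, and *nearly passes* if $z_L(t)\le w+\frac14$.

**Lemma 1.** *From a 3-CNF formula $\varphi$ one can compute, in polynomial time, an integer $Q\ge1$ and a list of tests of a common even length $L$ such that:*

1. *$t=0$ passes every test;*
2. *if $\varphi$ is satisfiable, some $t\in[1,Q]$ passes every test;*
3. *otherwise, any $t\in[0,Q]$ that nearly passes every test is at most $\frac14$.*

*Proof.* Introduce a new variable $a$. Append $\neg a$ to every clause, and add the clause $a\vee\neg x$ for each old variable $x$. The all-false assignment satisfies the new formula, and another assignment does so if and only if $\varphi$ is satisfiable.

Give the variables the smallest distinct primes, and let $Q+1$ be their product. For each prime, forbid all residues other than $0$ and $1$. For each non-tautological clause, forbid the residue that falsifies it modulo the product of its primes. By the Chinese remainder theorem, the integers in $[0,Q]$ that avoid these residues correspond to the satisfying assignments, with $0$ corresponding to all-false.

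Each requirement has the form $\operatorname{dist}(t-r,p\mathbb Z)\ge b$ with $0\le r<p$. Forbidding a residue uses $b=1$, and integrality uses $p=1$ and $r=b=\frac12$. If all requirements are relaxed by $\frac14$, then $t$ is within $\frac14$ of an integer that avoids every forbidden residue.

Choose the least even $L$ with $2^{L-2}\ge Q+1$. Put $c_0=r$, $c_j=2^{L-2-j}p$ for $j\ge1$, and $w=p/2-b$. For $t\in[0,Q]$ and $1\le j<L$, induction gives $z_j\in[0,2c_j]$. Folding about a multiple of $p$ preserves the distance to $p\mathbb Z$, and the last fold is about $p/2$. Therefore $z_L=p/2-\operatorname{dist}(t-r,p\mathbb Z)$, and the test expresses the requirement. ∎

Let $R$ be the least integer bounding $Q$ and all the numbers in the tests. Then $0\le z_j(t)\le R$ on $[0,Q]$. We append a *flag test* with $c_0=\frac12$, all other $c_j=0$, and $w=R$. Every $t\in[0,Q]$ passes it.

## IV. Hardness of Higher-Order Smoothing

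We build a robot in which a small displacement of one joint encodes $t$ and each branch evaluates one test. Smoothing cannot follow the oscillating quantity $z_j(t)$. It can follow the two nondecreasing quantities $t\pm z_j(t)$, on which a fold acts by a maximum and a minimum. This forces the largest surviving value of $t$ to nearly pass every test.

In Sections IV-A to IV-D, $K=3$ and all implied constants are absolute. For a sufficiently small rational constant $\nu>0$, we set
$$\kappa=\frac{\nu}{L},\qquad \eta=\frac{\nu\kappa}{LR^2},\qquad \varepsilon=\Big(\frac{\eta\kappa}{\Delta}\Big)^2.$$

### A. Kinematic Model

Let $e=e_1$, $g_0=e_2$ and $f_0=e_3$ be the standard basis vectors. Define orthonormal frames $(e,f_j,g_j)$ by
$$f_{j+1}=-g_j,\qquad g_{j+1}=f_j.$$

The root is at the origin and is joined to a *hub* $x_0$ by two unit links. For each test, a branch of unit links leaves the hub:
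$$x_0,\ b_0,\ x_1,\ b_1,\ \dots,\ b_{L-1},\ x_L.$$
The joint at each $b_j$ has limit zero, so $\|x_j-x_{j+1}\|=2$. No other joint is limited. For $j\ge1$, a *follower* $y_j$ is attached to $x_j$ by a link of length $\sqrt2$.

The *nominal position* of $x_j$ is $2je$, and that of $b_j$ is $(2j+1)e$. An *anchor* is an integer point within distance $2$ of a nominal position. Each anchor will be the goal of at least one end-effector. We choose one such goal vertex to represent it.

### B. Constraints

Let $x$ be a joint with nominal position $X$, and write $\xi=x-X$. For an integer vector $n$ with $\|n\|\le2$, the distance from $x$ to the anchor $X-n$ defines the *reading*
$$\ell_x(n)=\frac{\|x-(X-n)\|^2-\|n\|^2}{2\eta}=\frac{n\cdot\xi}{\eta}+\frac{\|\xi\|^2}{2\eta}.\tag{2}$$

*1) Branch joints:* We impose the following bounds, with $c_j$ and $w$ taken from the test of the branch.

| Joint | Bounds |
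|---|---|
| every $x_j$ | $\ell(0)\le0$ |
| the hub | $0\le\ell(e)\le Q$ and $\ell(\pm(g_0-e))\le0$ |
| $b_j$ | $\ell(\pm g_j)\le\pm c_j/2$ |
| $x_j$ with $j\ge1$ | $\ell(\pm f_j-g_j)\le0$ |
| $x_L$ | $\ell(g_L)\le w$ |
| $x_1$ of the flag branch | $\ell(e+g_1)\ge\frac12$ |

*2) Followers:* Let $X$ be the nominal position of $x_j$, and define the anchors
$$A_\pm=X+e\pm f_j,\qquad A=X-e-g_j.$$
We require
$$\|y_j-A_+\|^2=6,\qquad \|y_j-A_-\|^2=2,\qquad 2\le\|y_j-A\|^2\le6.\tag{3}$$
For $s=\pm1$, the point $X-f_j+sg_j$ satisfies (3), and its squared distance to $A$ is $4+2s$.

*3) Limbs:* We relax each bound above by $2\eta\kappa$ in squared distance, which is $\kappa$ in a reading. Each pair formed by some $x_j$ or $b_j$ and one of its anchors $X-n$, and each pair in (3), then has an allowed interval of distances. We intersect it with $[0,3]$ and round it outwards to a rational interval $[\alpha,\beta]\subseteq[0,3]$, changing the squared endpoints by at most $2\eta\kappa$.

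To enforce this interval, we attach to the joint a limb of two links, of lengths $(\beta+\alpha)/2$ and $(\beta-\alpha)/2$. Its end-effector has the anchor as its goal. The limb reaches its goal exactly when the distance lies in $[\alpha,\beta]$.

This completes the robot. It has polynomial description size, and every link has length at most $3$. We denote its box by $B$.

### C. Propagation Rules

Let $C\subseteq B[\varepsilon]$ be 5-consistent. Let $h_x(n)$ be the reading given by the upper endpoint of $C$ for the pair formed by $x$ and $X-n$. We write $a\lesssim b$ for $a\le b+O(\kappa)$, and put $\rho=\sqrt{\eta\kappa}$.

**Lemma 2.** *Let $x=x_j$, $x'=x_{j+1}$ and $\lambda=\pm1$. Whenever the terms are defined:*

- *(a) $h_x(n+n')\lesssim h_x(n)+h_x(n')$.*
- *(b) $h_{x'}(e+\lambda f_{j+1})\lesssim h_x(e+\lambda g_j)-\lambda c_j$.*
- *(c) $h_x(e)\lesssim h_{x'}(e)$.*
- *(d) If $j\ge1$, then $h_x(e-g_j)\lesssim\min_\lambda h_x(e+\lambda f_j)$.*
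- *(e) If $j\ge1$, every placement of $\{x,y_j,A_+,A_-,A\}$ in $C$ has a sign $s=\pm1$ with*
$$\|y_j-A\|^2=4+2s+O(\rho),\qquad \ell_x(e+g_j)\lesssim h_x(e+sf_j).$$
*In particular, $h_x(e+g_j)\lesssim\max_\lambda h_x(e+\lambda f_j)$.*

*Proof.* We first account for the tolerance $\varepsilon$.

*Limbs:* Consider the three vertices of a limb together with the vertex representing its anchor. In any placement of them in $C$, the joint is at a distance in $[\alpha-3\sqrt\varepsilon,\beta+3\sqrt\varepsilon]$ from that representative. By consistency, $C$ obeys every bound of Section IV-B up to $O(\rho^2)$ in squared distance, or $O(\kappa)$ in a reading.

*Anchors:* Each set used below has at most four anchors. Translate one of them to the origin, and collect the others in a $3\times3$ matrix, padded with zeros. Its Gram matrix is within $O(\varepsilon)$ of the true one. For positive semidefinite matrices, the operator norm satisfies $\|G^{1/2}-G'^{1/2}\|\le\|G-G'\|^{1/2}$ [15, Thm. X.1.1]. By polar decomposition, some isometry therefore brings all the anchors within $O(\sqrt\varepsilon)$ of their true positions.

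Moving them exactly to those positions changes squared distances by $O(\Delta\sqrt\varepsilon)=O(\rho^2)$. We normalize all placements in this way. Then (2) applies and gives
$$\ell_x(n)+\ell_x(n')=\ell_x(n+n')+\ell_x(0),\qquad \ell_x(0)\ge0.\tag{4}$$

*Part (a):* Take a witness for $h_x(n+n')$ on $x$ and the three anchors involved, and apply (4).

Similarly, take a witness on $\{x,X+n,X-n\}$ for the lower endpoint of $\ell_x(-n)$, and apply (4) with $n'=-n$. It follows that every placement containing $x$ and $X+n$ satisfies
$$-\ell_x(-n)\lesssim h_x(n).\tag{5}$$

*Part (b):* Let $O=X+e+\lambda g_j$. Take a witness for $h_{x'}(e+\lambda f_{j+1})$ on $\{x,b_j,x',O\}$. The point $b_j$ is within $O(\sqrt\varepsilon)$ of the midpoint of $x$ and $x'$. Hence
$$\|x-O\|^2+\|x'-O\|^2=2\|b_j-O\|^2+2+O(\rho^2).$$
In terms of readings,
$$\ell_x(-e-\lambda g_j)+\ell_{x'}(e+\lambda f_{j+1})=2\ell_{b_j}(-\lambda g_j)+O(\kappa)\lesssim-\lambda c_j.$$
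Now apply (5).

*Part (c):* Take a witness for $h_x(e)$ on $\{x,x',X-e,X,X+e\}$. The squared distances from $x$ and $x'$ to $X+e$ sum to at least $\|x-x'\|^2/2=2+O(\varepsilon)$. Thus $-\ell_x(-e)\lesssim\ell_{x'}(e)$. Since $\ell_x(0)\lesssim0$, (4) gives
$$\ell_x(e)=2\ell_x(0)-\ell_x(-e)\lesssim\ell_{x'}(e)\lesssim h_{x'}(e).$$

*Part (d):* Apply (a) to $e-g_j=(e+\lambda f_j)+(-\lambda f_j-g_j)$. The second summand has $h_x\lesssim0$ by the constraints.

*Part (e):* The box $C$ keeps $x$ within $O(\rho)$ of the anchor $X$. By consistency on triples, it keeps the distances from $x$ to $A_+$, $A_-$ and $A$ within $O(\rho)$ of $\sqrt2$.

The vectors $e+f_j$, $e-f_j$ and $e+g_j$ are independent, so $X$ is not in the plane of these three anchors. Therefore $x$ is within $O(\rho)$ of $X$ or of its mirror image in that plane. Reflecting the placement if necessary, we may assume $\|\xi\|=O(\rho)$.

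Write $\xi=(\xi_1,\xi_2,\xi_3)$ and $y_j-X=Y=(Y_1,Y_2,Y_3)$ in the frame $(e,f_j,g_j)$. Put $\sigma=\|Y\|^2-2$. The link from $x$ to $y_j$ gives
$$\sigma=2Y\cdot\xi+O(\rho^2),\tag{6}$$
so $\sigma=O(\rho)$.

We have $\|y_j-A_\pm\|^2=4+\sigma-2Y_1\mp2Y_2$. The two equations in (3) thus give
$$Y_1=\sigma/2+O(\rho^2),\qquad Y_2=-1+O(\rho^2).$$
Consequently $Y_3^2=1+\sigma+O(\rho^2)$, and for some sign $s$,
$$Y_3=s(1+\sigma/2)+O(\rho^2).$$
Moreover,
$$\|y_j-A\|^2=4+\sigma+2Y_1+2Y_3=4+2(\sigma+Y_3)+O(\rho^2),$$
which is $4+2s+O(\rho)$.

The interval in (3) now yields $s(\sigma+Y_3)\le1+O(\rho^2)$, that is, $(1+s/2)\,s\sigma\le O(\rho^2)$. Hence $s\sigma\le O(\rho^2)$ for either sign. On the other hand, (6) gives $s\sigma=2(\xi_3-s\xi_2)+O(\rho^2)$. Therefore $\xi_3\le s\xi_2+O(\rho^2)$.

Add $\xi_1$ to both sides and divide by $\eta$. By (2) and (5),
$$\ell_x(e+g_j)\lesssim-\ell_x(-e-sf_j)\lesssim h_x(e+sf_j).$$
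Here (5) applies because $X+e+sf_j$ is one of $A_\pm$. The last claim follows by choosing a witness for $h_x(e+g_j)$. ∎

### D. Equivalence to Satisfiability

Let $y^*$ be the follower $y_1$ of the flag branch, and let $A^*$ be its anchor $A$. We can now state the main result.

**Proposition 1 (Five-point smoothing is NP-hard).** *The IK problem constructed from $\varphi$ has a solution. Moreover:*

1. *if $\varphi$ is satisfiable, some IK solution has $\|y^*-A^*\|^2\ge5$;*
2. *otherwise, the upper endpoint of $\Lambda_5(B[\varepsilon])$ for this pair is at most $3$.*

*Hence, for $K=3$ and every $k\ge5$, Problem 1 is NP-hard on feasible IK problems for tree-like robots with spherical joints, symmetric joint limits and links of length at most $3$. This remains true if (1) is weakened to $B'\subseteq\Lambda_k(B[\varepsilon])[1]$.*

*Proof.* We treat the two directions separately.

*Completeness:* Suppose that $t\in[0,Q]$ passes every test. On each branch, put $v_0=0$ and $v_{j+1}=z_j(t)-c_j$, and place
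$$x_j=2je+\eta\big((t+\tau_j)e+v_jf_j+z_j(t)g_j\big).$$
Here $\tau_0=0$, and $\tau_{j+1}$ is chosen to make $\|x_{j+1}-x_j\|=2$. The offset between these points perpendicular to $e$ is $O(\eta R)$. So we can take $\tau_{j+1}-\tau_j=O(\eta R^2)$.

Let $b_j$ be the midpoint of $x_j$ and $x_{j+1}$. Its displacement along $g_j$ is $\eta(z_j-v_{j+1})/2=\eta c_j/2$.

If we ignore the $\tau_j$ and the quadratic term in (2), every bound in the table holds. For the last three rows, this uses $z_j=|v_j|$, $z_L\le w$ and $t+|t-\frac12|\ge\frac12$. The ignored terms change each reading by $O(L\eta R^2)=O(\nu\kappa)$, which is within the slack $\kappa$.

For $j\ge1$, choose a sign $s$ with $sz_j=v_j$. The point $2je-f_j+sg_j$ has squared distance $2+O(\eta^2R^2)$ from $x_j$, because the first-order term $-2\eta(sz_j-v_j)$ vanishes. Moving it by $O(\eta^2R^2)$ gives a position for $y_j$ with the exact link length, and (3) holds within its slack.

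All limbs can now reach their goals, so we have an IK solution. Taking $t=0$ proves feasibility. If $\varphi$ is satisfiable, take $t\ge1$. On the flag branch, $v_1=t-\frac12>0$. Thus $s=1$ and $\|y^*-A^*\|^2\ge5$.

*Soundness:* Let $C=\Lambda_5(B[\varepsilon])$, which is nonempty by feasibility. Let $T$ be the point of $[0,Q]$ nearest to $h_{x_0}(e)$. The two numbers differ by $O(\kappa)$. We claim that on every branch
$$h_{x_j}(e\pm g_j)\le T\pm z_j(T)+O((j+1)\kappa).\tag{7}$$

At the hub, $h(e-g_0)\lesssim0$ is a constraint. Lemma 2(a) gives
$$h(e+g_0)\lesssim h(g_0-e)+h(2e)\lesssim2T.$$
This proves (7) for $j=0$. If (7) holds for $j$, Lemma 2(b) gives
$$h_{x_{j+1}}(e\pm f_{j+1})\le T\pm(z_j(T)-c_j)+O((j+1)\kappa)+O(\kappa).\tag{8}$$
The maximum and minimum of $T\pm(z_j(T)-c_j)$ are $T\pm z_{j+1}(T)$. Parts (e) and (d) therefore give (7) for $j+1$. Each step adds $O(\kappa)$ to the error and does not multiply the earlier error.

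Next, apply part (c) along the branch and part (a) at its end:
$$T\le h_{x_L}(e)+O(L\kappa)\le h_{x_L}(e-g_L)+h_{x_L}(g_L)+O(L\kappa)\le T-z_L(T)+w+O(L\kappa).$$
Since $L\kappa=\nu$ is small, $T$ nearly passes every test. If $\varphi$ is unsatisfiable, Lemma 1 gives $T\le\frac14$.

On the flag branch, (8) then gives $h_{x_1}(e+f_1)\lesssim2T-\frac12\le0$. A placement with $s=1$ in Lemma 2(e) would satisfy
$$\tfrac12\lesssim\ell_{x_1}(e+g_1)\lesssim0,$$
which is impossible for small $\nu$. So the witness for the upper endpoint of the pair $\{y^*,A^*\}$ has $s=-1$. That endpoint is $2+O(\rho)\le3$.

Finally, any admissible $B'$ has upper endpoint at least $5$ for this pair if $\varphi$ is satisfiable, and at most $4$ otherwise. ∎

The zero joint limits may be replaced by positive limits that change $B$ by at most $\varepsilon/2$. All solutions survive, and the proposition holds with tolerance $\varepsilon/2$.

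### E. Other Dimensions

The same tests give the threshold in every dimension if the graph need not be a kinematic tree.

**Proposition 2.** *For fixed $K\ge2$ and $k\ge K+2$, Problem 1 is NP-hard, even for boxes that have a realization.*

*Proof.* Implied constants may now depend on $K$, and $\nu$ is again a small constant. Put
$$D=LR^2/\nu,\qquad M=10D,\qquad H=M^6,\qquad \theta=M^{-3},\qquad \varepsilon=\theta^2.$$

*Sliders:* Take anchors $a_i=-He_i$ for $i=1,\dots,K$, and prescribe their mutual distances. Let $\pi_i(p)=\|p-a_i\|-H$. If $\|p\|\le M$, then $|\pi_i(p)-p_i|\le\theta$.

A *slider* is a vertex assigned to a segment parallel to $e_1$ or $e_2$. The segment lies in their span and within distance $M$ of the origin. We require each $\pi_i$ of the slider to lie within $\theta$ of the segment's projection on the $i$th axis. We also require any two sliders to be at most $2M$ apart.

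Let $C\subseteq B[\varepsilon]$ be $(K+2)$-consistent. Consider a placement in $C$ of two sliders $u,v$ and all the anchors. Then
$$\pi_i(u)-\pi_i(v)=n_i\cdot(u-v),\qquad n_i=\frac{u+v-2a_i}{\|u-a_i\|+\|v-a_i\|}=\frac{u-a_i}{H}+O(M/H).$$
The $n_i$ have norms $1+O(M/H)$ and mutual distances $\sqrt2+O(M/H)$. So they form a nearly orthonormal basis of $\mathbb R^K$, and
$$\|\pi(u)-\pi(v)\|^2=\|u-v\|^2+O(M^3/H).$$

The box $C$ gives each slider an interval for the coordinate $\pi_i$ along its segment. We identify the slider with that coordinate, and take maxima and minima over these intervals. By the last display, each endpoint for $u$ has a partner in the interval for $v$ with the following property. The corresponding points on the two segment lines satisfy the bound on $\|u-v\|^2$ up to $O(M\theta)=O(M^{-2})$.

*Gates:* Variables are sliders on the first two coordinate axes, with ranges inside $[-3R,3R]$. We use two gates, each with one auxiliary slider $m$.

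The first imposes $\alpha u\le\beta v+c$, where $\alpha,\beta\in\{\pm1,\pm2\}$ and $u,v$ lie on different axes, say $e_1$ and $e_2$. Let $n=\alpha e_1+\beta e_2$ and $m=-Dn+\mu e_1$, with $|\mu|\le6R$. Require
$$\|ue_1-m\|^2\le D^2\|n\|^2+2Dc+81R^2,\qquad \|ve_2-m\|^2\ge D^2\|n\|^2.$$
If $\alpha u\le\beta v+c$, both hold with $\mu=\beta v/\alpha$. Conversely, they imply $\alpha u\le\alpha\mu+c$ and $\alpha\mu\le\beta v$, each up to $O(R^2/D)$. Applying this to the endpoints in $C$ gives
$$\max\alpha u\le\max\beta v+c+O(R^2/D).$$

The second imposes $|u|\le|v|$ for variables on the same axis. Place $m$ on the other axis, with coordinate $\mu\in[0,3R]$. Require $u^2+\mu^2\le9R^2$ and $v^2+\mu^2\ge9R^2$, both of which are distance bounds. They can be met whenever $|u|\le|v|$. In $C$, up to errors $O(M^{-2})$, they give
$$\max u^2\le9R^2-\min\mu^2\le\max v^2.$$
Hence $\max|u|\le\max|v|+O(1/M)$.

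*Circuit:* Put $t\in[0,Q]$ on the first axis. For each test, take variables $p_j,q_j\in[0,3R]$ and $r_j\in[-3R,3R]$. They lie on the second axis for even $j$ and on the first for odd $j$. Restrict $q_0$ to $[0,R]$, and impose
$$p_0\le2t+R,\qquad t\le q_L+w-R,$$
$$r_{j+1}\le p_j-c_j,\qquad -r_{j+1}\le q_j+c_j,\qquad |p_{j+1}|\le|r_{j+1}|,$$
$$q_{j+1}\le p_j-c_j,\qquad q_{j+1}\le q_j+c_j.$$
Since $L$ is even, every linear gate joins different axes.

If $t$ passes all tests, we obtain a realization by taking $p_j=R+t+z_j(t)$, $q_j=R+t-z_j(t)$ and $r_j=\pm p_j$. The sign of $r_{j+1}$ is that of $z_j(t)-c_j$. In particular, $t=0$ gives a realization.

Conversely, let $T\in[0,Q]$ be nearest to $\max t$ in $C$. Each gate has error $O(\nu/L)$, so induction gives
$$\max p_j\le R+T+z_j(T)+O(\nu),\qquad \max q_j\le R+T-z_j(T)+O(\nu).$$
The inequality $t\le q_L+w-R$ then shows that $T$ nearly passes every test. By Lemma 1, the upper bound that $B'$ gives for $\pi_1$ of the slider $t$ is at least $1$ if $\varphi$ is satisfiable, and below $\frac12$ otherwise. ∎

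## V. Algorithm

Below the threshold, the dimension places no restriction on a witness, because $K+1$ points span at most $K$ dimensions. This makes consistency a convex condition.

For a vector $d$ indexed by the pairs of a set $S$, define
$$\mu(d)=\min\Big\{-\sum_{u<v}d_{uv}\xi_u\xi_v\ :\ \sum_u\xi_u=0,\ \|\xi\|=1\Big\}.$$
By Schoenberg's theorem [16], $d$ is a vector of squared Euclidean distances if and only if $\mu(d)\ge0$. The function $\mu$ is concave. For $|S|\le k$ it satisfies
$$\mu(d+\gamma\mathbf 1)=\mu(d)+\gamma/2,\qquad |\mu(d)-\mu(d')|\le\tfrac k2\|d-d'\|_\infty.\tag{9}$$

We also use the ellipsoid method [17, Thm. 4.3.13] in the following form. Suppose a convex function can be evaluated to any accuracy in polynomial time and has a Lipschitz constant of polynomial bit length. Then it can be minimized over a rational cube to within $\delta$, in time polynomial in the input size and $\log(1/\delta)$.

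**Proposition 3.** *For fixed $k\le K+1$, one can compute in polynomial time a box $B'$ with*
$$\Lambda_k(B)\subseteq B'\subseteq\Lambda_k(B[\varepsilon])[\varepsilon].$$
*In particular, Problem 1 is solvable in polynomial time.*

*Proof.* Let $P$ be the number of vertex pairs, let $M\ge1$ bound the absolute values of the endpoints of $B$, and put $\delta=\varepsilon/(2k+4)$.

Our variable $\zeta$ has all its coordinates in $[-M,M]$. It consists of endpoints $l_{uv},r_{uv}$ for each pair, and a candidate witness $d$ for each choice of a set $S$ with $|S|\le k$, a pair in $S$, and one of that pair's endpoints. Let $\Phi(\zeta)\ge0$ be the largest violation of these conditions:

- $l_{uv}\le r_{uv}$, the lower endpoint of $B_{uv}$ is at most $l_{uv}$, and the upper endpoint is at least $r_{uv}$;
- each candidate lies between $l$ and $r$ and attains its designated endpoint;
- each candidate has $\mu(d)\ge0$.

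The function $\Phi$ is convex. Let $W(\zeta)=\sum(r_{uv}-l_{uv})$, and find $\zeta$ minimizing
$$\Psi=\frac{2MP+\delta}{\delta}\,\Phi-W$$
to within $\delta$. If $\Phi(\zeta)>\delta$, return the empty box. Otherwise, return $B'_{uv}=[l_{uv}-\delta,r_{uv}+\delta]$. The comparison is a semidefiniteness test on rational matrices, together with linear inequalities, so it can be made exactly.

*First inclusion:* Suppose $\Lambda_k(B)$ is nonempty. Its endpoints and witnesses give a point $\zeta^*$ with $\Phi=0$ and $W\ge0$. Thus $\Psi(\zeta)\le\delta$. Since $W\le2MP$, this forces $\Phi(\zeta)\le\delta$.

Form $\zeta'$ by taking, for each endpoint, the outer of the values in $\zeta$ and $\zeta^*$, together with its candidates. Then $\Phi(\zeta')\le\Phi(\zeta)$. Near-optimality gives $W(\zeta')-W(\zeta)\le\delta$. So no endpoint of $\Lambda_k(B)$ lies more than $\delta$ beyond the corresponding endpoint of $\zeta$, and $\Lambda_k(B)\subseteq B'$.

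*Second inclusion:* Suppose $\Phi(\zeta)\le\delta$. Each candidate lies in $B'$. Changing one coordinate by at most $2\delta$ makes it attain its designated endpoint of $B'$ exactly. By (9), it then has $\mu\ge-(k+1)\delta$.

Add $\gamma=2(k+1)\delta$ to every candidate coordinate and every endpoint of $B'$. By (9), all candidates now have $\mu\ge0$. Since $k\le K+1$, they come from placements in $\mathbb R^K$. The shifted box is therefore $k$-consistent. It lies in $B[2\delta+\gamma]=B[\varepsilon]$, and hence in $\Lambda_k(B[\varepsilon])$. Shifting back by $\gamma\le\varepsilon$ proves the claim. ∎

## VI. Conclusion

We have determined how far the order of bound smoothing can be raised in polynomial time. Unless P = NP, Problem 1 in dimension $K\ge2$ is tractable exactly when $k\le K+1$. In three dimensions, this threshold is already attained by feasible IK problems for tree-like robots with spherical joints and symmetric limits. For those robots, no polynomial-time method can always come within a fixed additive error of $1$ of the five-point limit on the squared distances.

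### A. Limitations

Our robots have an unbounded number of end-effectors and some exponentially short links. We do not prove strong NP-hardness, or hardness for serial manipulators. In the plane, Proposition 2 uses graphs that are not kinematic trees. Proposition 3 perturbs the input by $\varepsilon$, and its convex program has $O(|V|^k)$ variables. None of the results bounds the success rate of a local solver started from the resulting intervals.

### B. Future Work

The main remaining cases are five-point smoothing for serial arms and four-point smoothing for planar trees. It would also be useful to measure whether the four-point limit improves the initialization of [1] enough to justify its cost.
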